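# From Max-Margin to Undecidable: The Implicit Bias of Muon with Finite Newton–Schulz Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, Muon with exact orthogonalization maximizes the spectral margin. Wu, Mansouri and Zhu (2026) showed that with finitely many Newton–Schulz iterations it maximizes the Frobenius margin instead, once the gradient falls below the stabilization constant. This leaves open which classifier Muon selects while that constant is negligible. We prove that the selection is uncomputable. For the default quintic polynomial and five iterations, we construct a fixed set of separable examples on which full-batch Muon simulates any Turing machine, specified by how often each example is repeated. The loss always tends to zero, and the eventual label of one test point records whether the machine accepts. The result covers logistic and exponential losses, Nesterov-style momentum and arbitrarily small stepsizes. It extends to the classical cubic for every sufficiently large iteration count, and to a vanishing stabilizer when training stops before stabilization takes over. We also show that directional convergence fails on an open set of four-example problems.

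## 1 Introduction

The theory of implicit bias seeks to describe the classifier that an optimizer selects without running the optimizer. For separable linear classification, the known descriptions are convex programs. Gradient descent maximizes the Euclidean margin (Soudry et al., 2018), and steepest descent maximizes the margin in its own norm (Gunasekar et al., 2018). Idealized Muon, which steps along the exact polar factor of the momentum, maximizes the spectral margin (Fan et al., 2025).

The implemented algorithm (Jordan et al., 2024) divides the momentum $N$ by $\|N\|_{\mathrm F}+\varepsilon$ and applies $K$ iterations of a polynomial, with defaults $K=5$ and $\varepsilon=10^{-7}$. Wu et al. (2026) proved that, under stepsize conditions, it converges to the Frobenius max-margin direction. The reason is that the update becomes linear when the gradient is much smaller than $\varepsilon$.

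Before that stage, the algorithm behaves as if $\varepsilon=0$. For the same reason, the bias of Adam is now studied without its stabilizer (Zhang et al., 2024). For finite $K$ and $\varepsilon=0$, Wu et al. solved the case of a single training example, where the limit can differ from both max-margin directions. One might expect a third norm, or at least some regularizer, to describe the limit on general data.

> *Is there any rule that predicts the classifier selected by finitely many Newton–Schulz iterations?*

We prove that no computable rule does. The main idea is that a polynomial applied after Frobenius normalization need not be a multiple of any gradient field. We use this freedom to prescribe how all the margins move while a given example dominates the loss, and which example dominates next. The margins can then serve as the memory of a computer. There are three contributions.

- For the default quintic and every $K\ge5$, the limiting classifier is uncomputable and directional convergence is undecidable. The training problem is convex and noise-free, and Muon solves it on every instance (Section 3).
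- The same holds for every polynomial in a class containing the classical cubic, at all sufficiently large $K$. No fixed accuracy of orthogonalization restores a computable bias in all dimensions (Section 4.1).
- The stabilized algorithm performs the same computation until its loss is of order $\varepsilon$. Failure of directional convergence also survives perturbation of the data (Section 4.2).

## 2 Preliminary

### 2.1 Notation

We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For an odd polynomial $p$, let $f=p^{\circ K}$. For a compact SVD $G=U\Sigma V^\top$, let
$$\mathcal P_K(G)=Uf(\Sigma)V^\top,\qquad \Phi(G)=\mathcal P_K(G/\|G\|_{\mathrm F}).$$
On a diagonal matrix, $\mathcal P_K$ applies $f$ to each entry.

The probability simplex in $\mathbb R^n$ is $\Delta$, with vertices $e_i$. Differences of margins live in $Z=\mathbb R^n/\mathbb R\mathbf 1$. For $z\in Z$, set
$$|z|=\max_i z_i-\min_i z_i,\qquad \operatorname{gap}_k(z)=z_k-\min_i z_i,\qquad d_{ik}(z)=z_k-z_i .$$

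### 2.2 Problem setting and implicit bias

A dataset consists of signed features $A_i=y_iX_i$ for $i\in[n]$, where example $i$ occurs $m_i\ge1$ times. The empirical loss is
$$\mathcal L(W)=\frac{\sum_i m_i\,\ell(\langle A_i,W\rangle)}{\sum_i m_i},\qquad \ell(x)=\log(1+e^{-x})\ \text{ or }\ \ell(x)=e^{-x}.$$
The data are *separable* if some $W$ has $\langle A_i,W\rangle>0$ for every $i$. The iterates *converge in direction* if $W_t/\|W_t\|_{\mathrm F}$ has a limit.

### 2.3 Practical Muon

We use the algorithm analyzed by Wu et al. With $G_t=\nabla\mathcal L(W_t)$ and $M_{-1}=0$, it is
$$M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad N_t=\kappa M_t+(1-\kappa)G_t,$$
$$W_{t+1}=W_t-\eta_t\,\mathcal P_K\!\left(\frac{N_t}{\|N_t\|_{\mathrm F}+\varepsilon}\right).$$
The two standard polynomials are
$$p_{\rm quin}(s)=3.4445s-4.7750s^3+2.0315s^5,\qquad p_{\rm cub}(s)=\tfrac32s-\tfrac12s^3 .$$
We write $S_t=\sum_{j<t}\eta_j$ and take $\varepsilon=0$ except in Theorem 3.

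**Assumption 1 (Hyperparameters).** The loss is logistic or exponential, $0\le\beta\le0.99$, $0\le\kappa\le1$, $0<\eta_t\le1$, and $S_t\to\infty$.

This includes the default $\beta=\kappa=0.95$, with constant or decaying stepsizes. Our features will have small norm. For features of unit size, the corresponding requirement is a sufficiently small stepsize and initialization.

## 3 Uncomputable Bias of Practical Muon

### 3.1 The limiting classifier encodes a computation

Turing machines are run on the empty tape, and they accept, reject or run forever. We read the outcome from the ratio $W_{t,11}/W_{t,22}$, which Wu et al. use to distinguish biases in their experiments.

**Theorem 1 (Uncomputable bias).** *Let $p=p_{\rm quin}$ and $K\ge5$. There are $n\le2401$ separable diagonal matrices $A_1,\dots,A_n$ of size at most $9610$ with real algebraic entries, and an algorithm that converts any Turing machine $\mathsf T$ into multiplicities $m_1,\dots,m_n$, with the following property.*

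*Under Assumption 1 and for every $\|W_0\|_{\mathrm F}\le1$, the loss tends to zero, the entries $W_{t,11}$ and $W_{t,22}$ tend to $+\infty$, and $\varrho=\lim_t W_{t,11}/W_{t,22}$ exists. Moreover:*

1. *If $\mathsf T$ accepts, then $\varrho>3/2$ and the iterates converge in direction.*
2. *If $\mathsf T$ rejects, then $\varrho<2/3$ and the iterates converge in direction.*
3. *If $\mathsf T$ runs forever, then $\varrho=1$ and the iterates do not converge in direction.*

The test point $X=\operatorname{diag}(4,-5,0,\dots,0)$ therefore has an eventually constant label on every one of these datasets. That label is positive exactly when $\mathsf T$ accepts. Since the entries are algebraic, no uncomputable information is stored in the data.

The obstruction remains if we ask only about runs that converge in direction.

**Corollary 1 (No computable description).** *Fix these features, $W_0=0$, and hyperparameters satisfying Assumption 1. No algorithm halts on all multiplicities and returns the eventual label of $X$ whenever the iterates converge in direction. Whether they converge in direction is also undecidable.*

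*Proof.* Such an algorithm would give a total computable function separating accepting machines from rejecting ones. A machine that evaluates this function on its own description and gives the opposite answer contradicts it. The second claim follows from the undecidability of halting. ∎

By Tarski (1951), one can decide whether a semialgebraic set with algebraic coefficients meets the halfspace $\langle X,W\rangle>0$. Hence no semialgebraic description computable from the dataset singles out the limit direction whenever it exists. This excludes semialgebraic norms, nonconvex regularizers and fixed-point systems, even if they depend on the data and the multiplicities.

**Table 1.** Implicit bias on general separable data. Earlier results have their own stepsize conditions.

| Setting | Selected classifier | Reference |
|---|---|---|
| Gradient descent | Frobenius max-margin | Soudry et al. |
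| Exact polar factor | Spectral max-margin | Fan et al. |
| Finite $K$, fixed $\varepsilon>0$, $t\to\infty$ | Frobenius max-margin | Wu et al. |
| Quintic, $K\ge5$, $\varepsilon=0$ | Uncomputable | Theorem 1 |
| Cubic, large finite $K$, $\varepsilon=0$ | Uncomputable | Theorem 2 |
| Quintic, $K\ge5$, stopped at loss $C_*\varepsilon$, $\varepsilon\downarrow0$ | Uncomputable | Theorem 3 |

### 3.2 Proof Outline of Theorem 1

For $q\in\Delta$, define $A(q)=\sum_iq_iA_i$ and the *margin field*
$$F(q)=\big(\langle A_k,\Phi(A(q))\rangle\big)_{k\in[n]} .$$
This is the velocity of the margins when the examples have weights $q$. Most of the time one example carries nearly all the weight, which suggests the following model.

**Definition 1.** A *switching system* consists of states $i\in[n]$, velocities $v_i\in Z$, colors in $\mathbb Z/4$, and directed edges. Each edge $i\to k$ increases the color by one and satisfies $d_{ik}(v_i)<0$ and $d_{ik}(v_k)<0$. A state $h$ is a *sink* if $d_{hk}(v_h)>0$ for all $k\ne h$.

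A point of $Z$ moves with velocity $v_i$ while $i$ is its smallest coordinate. The edge inequalities say that it crosses from state $i$ to state $k$ without stalling. The colors are a device for building datasets.

**Definition 2.** Features $A_1,\dots,A_n$ *realize* a switching system if the following hold.

- **(R1)** $A(q)\ne0$ and all entries of $F(q)$ are positive, for every $q\in\Delta$.
- **(R2)** For some $\lambda>0$, $F(e_i)=\lambda v_i$ in $Z$ at every state that is not a sink. At a sink $h$, $d_{hk}(F(e_h))>0$ for all $k\neq h$.
- **(R3)** For every edge $i\to k$, $d_{ik}(F(q))<0$ on the whole segment $[e_i,e_k]$.

Condition (R1) implies separability. Condition (R3) is needed because, with small stepsizes, Muon passes through mixtures of two examples and could otherwise stop at one of them.

Call the features *small* if $\|A_i\|_{\mathrm F}\le1$ and $|\langle A_i,\mathcal P_K(Y)\rangle|\le1/200$ whenever $\|Y\|_{\mathrm F}\le1$. Any realization becomes small after a common rescaling, which does not change $\Phi(A(q))$.

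**Lemma 1 (Margin dynamics).** *Suppose that the features are small and satisfy (R1), that Assumption 1 holds, and that $\langle A_i,W_0\rangle\ge-1$ for all $i$. Set $z_{t,i}=\langle A_i,W_t\rangle-\log m_i$. Then $\mathcal L(W_t)\to0$, and there are $q_t\in\Delta$ with*
$$W_{t+1}=W_t+\eta_t\Phi(A(q_t)),\qquad q_{t,k}\le10^5e^{-\operatorname{gap}_k(z_t)} .\tag{1}$$

The next proposition is the step specific to Newton–Schulz iterations.

**Proposition 1 (Realization by the quintic).** *Let $p=p_{\rm quin}$ and $K\ge5$. Every switching system with $n\le2401$ states is realized by diagonal matrices of size $4n+6$ with positive diagonals. Given two sinks $\mathrm{acc}$ and $\mathrm{rej}$, we can also arrange that $(A_i)_{11}=(A_i)_{22}$ at all other states and that*
$$\frac{\Phi(A_{\rm acc})_{11}}{\Phi(A_{\rm acc})_{22}}>\frac32,\qquad \frac{\Phi(A_{\rm rej})_{11}}{\Phi(A_{\rm rej})_{22}}<\frac23 .\tag{2}$$

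Its proof places most singular values near a critical point of $f$, which lets us prescribe the velocities. Four further entries use the Frobenius normalization to drive every edge in the required direction.

**Proposition 2 (A universal switching system).** *There is a switching system with at most $2401$ states, rational velocities and two sinks $\mathrm{acc},\mathrm{rej}$ with the following property. For each small realization, an algorithm converts Turing machines $\mathsf T$ into multiplicities such that, under Assumption 1 and for $\|W_0\|_{\mathrm F}\le1$:*

1. *If $\mathsf T$ halts with outcome $h\in\{\mathrm{acc},\mathrm{rej}\}$, then $\sum_t\eta_t(1-q_{t,h})<\infty$.*
2. *If $\mathsf T$ runs forever, then $\sum_t\eta_t(q_{t,\rm acc}+q_{t,\rm rej})<\infty$ and the iterates do not converge in direction.*

This system expands by a factor of $16$ per simulated instruction. Discretization and momentum contribute only bounded errors per instruction, so their relative effect is summable.

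**Proof of Theorem 1.** Realize the system of Proposition 2 by Proposition 1, and rescale to make the features small. The conclusions of Proposition 1 and smallness are first-order conditions over $\mathbb Q$ on the entries and on $\lambda$. Since they have a real solution, Tarski's theorem gives a real algebraic one.

The map $q\mapsto\Phi(A(q))$ is Lipschitz, and its diagonal entries have a positive lower bound. Thus $W_{t,11}$ and $W_{t,22}$ tend to $+\infty$. If $\mathsf T$ halts with outcome $h$, then (1) gives $W_t=S_t\Phi(A_h)+O(1)$, and (2) proves parts 1 and 2. Otherwise,
$$\Phi(A(q_t))_{11}-\Phi(A(q_t))_{22}=O(q_{t,\rm acc}+q_{t,\rm rej}),$$
so $W_{t,11}-W_{t,22}$ is bounded and $\varrho=1$. ∎

## 4 Polynomial Choice, Stabilization and Robustness

### 4.1 More accurate orthogonalization

The quintic is not monotone, and its iterates do not converge to the polar factor. Neither property is needed for uncomputability.

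**Assumption 2 (Newton–Schulz polynomial).** The polynomial is $p(s)=\sum_j(-1)^ja_js^{2j+1}$ with rational $a_j\ge0$, $a_0>1$ and $a_1>0$. Its iterates are uniformly bounded on $[0,1]$.

The cubic satisfies this assumption, since it maps $[0,1]$ to itself.

**Theorem 2 (General polynomials).** *Under Assumption 2, the following holds for every sufficiently large $K$. There are at most $2401$ separable diagonal features and a test point $X$, all with algebraic entries, and an algorithm that converts Turing machines into multiplicities. Under Assumption 1 and for $\|W_0\|_{\mathrm F}\le1$, the loss tends to zero, and the iterates converge in direction if and only if the machine halts. The limit labels $X$ positively if the machine accepts and negatively if it rejects.*

Corollary 1 therefore holds for these polynomials too. The matrices have size $O(a_0^{3K/2})$. In this construction one large singular value makes the Frobenius norm identify the dominant example, and many small singular values convert that norm into the desired velocity.

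### 4.2 Positive stabilization and perturbed data

**Theorem 3 (Before stabilization takes over).** *In the setting of Theorem 1, there is a constant $C_*$ depending only on $K$ and the features with the following property. Run Muon with $\varepsilon>0$, and let $t_\varepsilon$ be the first step with $\mathcal L(W_t)\le C_*\varepsilon$. Then $t_\varepsilon$ is finite and*
$$\lim_{\varepsilon\downarrow0}\frac{W_{t_\varepsilon,11}}{W_{t_\varepsilon,22}}=\varrho .$$
*If $\mathsf T$ halts, the direction of $W_{t_\varepsilon}$ tends to the limit direction of Theorem 1.*

This is consistent with the Frobenius theorem of Wu et al., which concerns the training that follows $t_\varepsilon$.

An unbounded computation uses exact relations among the features. Persistent oscillation does not.

**Theorem 4 (Robust nonconvergence).** *Let $p=p_{\rm quin}$ and $K\ge5$, or let $p$ satisfy Assumption 2 and $K$ be sufficiently large. For some $d$ there is a nonempty open set of tuples $(A_1,\dots,A_4,W_0)\in(\mathbb R^{d\times d})^5$ with the following property. Under Assumption 1 and with each example used once, the loss tends to zero and*
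$$\liminf_{t\to\infty}\frac{\langle A_4-A_1,W_t\rangle}{\|W_t\|_{\mathrm F}}<0<\limsup_{t\to\infty}\frac{\langle A_4-A_1,W_t\rangle}{\|W_t\|_{\mathrm F}} .$$

In particular, the predicted label of the test point $A_4-A_1$ changes infinitely often.

## 5 Related Work

### 5.1 Implicit bias and its limits

The closest work is Wu et al. (2026), whose algorithm and setting we adopt. Gronich and Vardi (2026) prove margin stationarity for exact Muon on homogeneous networks, assuming directional convergence. Theorem 4 shows that this assumption can fail for finite iterations even on linear models. Li and Tan (2026) exhibit a constant-stepsize two-cycle of unstabilized Muon on a quadratic, and Do et al. (2026) prove nonconvergence under noise. In those examples Muon fails to minimize the objective, whereas here it always succeeds.

Gunasekar et al. (2018) showed that the limit direction of AdaGrad can depend on its initial conditions. Norms or regularizers are known to be insufficient for matrix factorization (Razin and Cohen, 2020), stochastic convex optimization (Dauber et al., 2020) and ReLU regression (Vardi and Shamir, 2021). Corollary 1 excludes every computable description, for deterministic linear classification. Tracking the weights $q_t$ follows the dual viewpoint of Ji and Telgarsky (2021).

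### 5.2 Computation in dynamical systems

Asarin et al. (1995) simulate machines with piecewise-constant velocities. Encoding counters as powers of two in clock values is standard for hybrid automata (Henzinger et al., 1998). Proposition 2 uses both ideas, together with the universal machine of Korec (1996). Its clock is a Shapley polygon, and its passage from exponential weights to piecewise-linear motion follows the idea of Gaunersdorfer and Hofbauer (1995).

Chatziafratis et al. (2019) encode space-bounded computation in online gradient descent. Andrade et al. (2022) prove that continuous-time replicator dynamics is Turing complete when the game can be chosen freely. For Muon the game is constrained by the update rule, and our realization results show that it is nevertheless universal.

## 6 Conclusion

While its stabilizer is negligible, Muon with finitely many Newton–Schulz iterations has no computable implicit bias. A positive theory for this regime must therefore restrict the data, modify the update, or give partial information such as margin bounds.

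The constructions are worst-case and use exact arithmetic. Their multiplicities are very large, and each simulated instruction multiplies the cumulative stepsize by about $16$. A run with fixed $\varepsilon>0$ is guaranteed to simulate only finitely many instructions. We make no claim about typical datasets, and the smallest $K$ for which uncomputability holds remains open for both polynomials.

## Contents of the Appendix

- Appendix A proves Lemma 1, Proposition 1, a tracking lemma and Proposition 2.
- Appendix B proves Theorems 2–4.

## A Proof of Section 3

### A.1 Proof of Lemma 1

Let $\pi_i=m_i/\sum_km_k$ and $\gamma_{t,i}=\langle A_i,W_t\rangle$. Unrolling the momentum gives $-N_t=\sum_iw_{t,i}A_i$, where
$$w_{t,i}=\pi_i\sum_{j=0}^t\theta_j|\ell'(\gamma_{t-j,i})|>0 .$$
Here $\theta_0=1-\kappa\beta\in[0.01,1]$, and $\theta_j=\kappa(1-\beta)\beta^j\le0.99^j$ for $j\ge1$. Setting $q_{t,i}=w_{t,i}/\sum_kw_{t,k}$ gives the update in (1).

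By (R1) and compactness, every margin grows by at least a fixed positive multiple of $\eta_t$ per step. Hence $\mathcal L(W_t)\to0$, and all margins stay at least $-1$.

For $x\ge-1$, both losses satisfy $e^{-x}/4\le|\ell'(x)|\le\ell(x)\le e^{-x}$. A margin changes by at most $1/200$ per step, and $\sum_{j\ge0}(0.99e^{1/200})^j<200$. Therefore
$$\tfrac1{400}\,\pi_ie^{-\gamma_{t,i}}\le w_{t,i}\le200\,\pi_ie^{-\gamma_{t,i}} .\tag{3}$$
Comparing $k$ with an index that minimizes $z_t$ proves the bound in (1). ∎

### A.2 Proof of Proposition 1

**Step 1: facts about the quintic.** The quadratic in $s^2$ given by $p(s)/s$ has negative discriminant. So $p$ and $f$ are positive on $(0,\infty)$.

The derivative $p'$ is also quadratic in $s^2$, with $p'(0.55)>0$, $p'(0.56)<0$ and $p'(1)<0$. It has a simple zero $s_*\in(0.55,0.56)$, is positive on $[0,s_*)$, and is negative on $(s_*,1]$. Also $p(0.6)>1.19$ and $p(1)=0.701$.

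Let $\iota:[0,1]\to[0,s_*)$ invert the increasing branch of $p$. Since $p(s)\ge3s$ on $[0,0.3]$, we have $\iota(y)\le y/3$ for $y\le0.9$. Define
$$c=\iota^{\circ(K-1)}(s_*)<0.007,\qquad y_-=\iota^{\circ(K-1)}(0.6),\qquad y_+=\iota^{\circ(K-1)}(1)<0.021 .$$
The map $p^{\circ(K-1)}$ has positive derivative on $[0,y_+]$. By the chain rule,
$$f'(c)=0\ne f''(c),\qquad f'<0\text{ on }[y_-,y_+],\qquad f(y_-)/f(y_+)>1.69 .$$
Choose $\bar y,w\in(0,0.022)$ with $(\bar y\pm w)/\sqrt{1+2w^2}=y_\pm$.

The polynomial $f$ has nonzero terms of degrees $3$ and $5^K$, so $s$, $f(s)$ and $sf'(s)$ are linearly independent. Choose $g_1,g_2,g_3\in(0,0.1)$ at which their evaluation matrix is invertible. Since $4nc^2<1/2$, there is $g_4>0$ with
$$2\bar y^2+\|g\|^2+4nc^2=1 .$$
With operations taken entrywise, the vectors $g$, $f(g)$ and $gf'(g)$ in $\mathbb R^4$ are linearly independent.

**Step 2: a circulating field.** Let $J=\operatorname{diag}(f'(g))(I-gg^\top)$. Then
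$$\langle b,Ja\rangle-\langle a,Jb\rangle=\langle a,gf'(g)\rangle\langle b,g\rangle-\langle b,gf'(g)\rangle\langle a,g\rangle .$$
By linear independence, this skew form is nonzero on $f(g)^\perp$. Choose $a,b\in f(g)^\perp$ for which its value is at most $d_{ik}(v_i)+d_{ik}(v_k)$ for every edge $i\to k$.

Set $a_i=a,b,-a,-b$ for states of color $0,1,2,3$, respectively, and set $B_{ki}=\langle a_k,Ja_i\rangle$. The skew form has the same value on all four consecutive pairs of colors. Hence every edge satisfies
$$B_{ki}-B_{ik}\le d_{ik}(v_i)+d_{ik}(v_k).\tag{4}$$

**Step 3: prescribing the velocities.** For an $n\times n$ matrix $L$, define
$$L_i(q)=\sum_kL_{ik}q_k,\qquad P(q)=\sum_iq_i^2L_i(q),\qquad F^0(q)=Bq+\nabla P(q).$$
Fix $L_{ii}=-B_{ii}/2$. For $k\ne i$,
$$d_{ik}(F^0(e_i))=L_{ik}+B_{ki}-B_{ii}-3L_{ii}.$$
Thus there is a unique choice $L^*$ of the off-diagonal entries for which $F^0(e_i)=v_i$ in $Z$ for all $i$.

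For this choice and an edge $i\to k$, let $\psi(\theta)=d_{ik}(F^0((1-\theta)e_i+\theta e_k))$. This polynomial has degree at most two and is negative at $0$ and $1$. By (4),
$$\int_0^1\psi=\tfrac12(e_k-e_i)^\top B(e_i+e_k)+P(e_k)-P(e_i)=\frac{B_{ki}-B_{ik}}2\le\frac{\psi(0)+\psi(1)}2 .$$
So $\psi$ is convex, and it is negative on all of $[0,1]$.

**Step 4: the features.** Let $\tilde L_i=L_i/f''(c)$. List the linear forms
$$\tilde L_i+q_i,\qquad\tilde L_i-q_i,\qquad-\tilde L_i,\qquad-\tilde L_i\qquad(i\in[n])$$
as $u_1,\dots,u_{4n}$. They satisfy $\sum_ju_j=0$ and $\sum_ju_j^3=6P/f''(c)$. For small $\delta>0$, set
$$A_i=\operatorname{diag}\big(\bar y,\ \bar y,\ g+\delta^3a_i,\ (c+\delta^2u_j(e_i))_{j\le4n}\big).$$

All estimates below are uniform in $q\in\Delta$ and in $L$ in the unit cube around $L^*$. With $a(q)=\sum_iq_ia_i$,
$$\|A(q)\|_{\mathrm F}=1+\delta^3\langle g,a(q)\rangle+O(\delta^4).$$
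The last two blocks of $\Phi(A(q))$ are therefore
$$f(g)+\delta^3Ja(q)+O(\delta^4),\qquad f(c)+\tfrac12f''(c)\delta^4u_j(q)^2+O(\delta^5).$$
The part of $A_k$ that does not depend on $k$ contributes a multiple of $\mathbf 1$ to $F$. Using $a_k\perp f(g)$ and $\sum_ju_j=0$, we obtain
$$F(q)=\delta^6\big(F^0(q)+O(\delta)\big)\quad\text{in }Z.\tag{5}$$

For $k\ne i$, define
$$\mathcal R(L)_{ik}=\delta^{-6}d_{ik}(F(e_i))-d_{ik}(v_i)=L_{ik}-L^*_{ik}+O(\delta).$$
The continuous map $L\mapsto L-\mathcal R(L)$ sends the cube into itself. Brouwer's theorem gives a zero of $\mathcal R$, and this zero lies within $O(\delta)$ of $L^*$. It satisfies (R2) with $\lambda=\delta^6$. Step 3 and (5) give (R3). Positivity of the diagonal entries and of $f$ gives (R1).

**Step 5: the readout.** Let $\chi_{\rm acc}=1$, $\chi_{\rm rej}=-1$, and $\chi_i=0$ otherwise. Replace the first two entries of $A_i$ by $\bar y-w\chi_i$ and $\bar y+w\chi_i$. They remain positive. In (R2) and (R3), only the two sinks and the edges into them are affected.

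Consider an edge $i\to h$ into one of these sinks, and let $q=(1-\theta)e_i+\theta e_h$. The squared norm $r^2=\|A(q)\|_{\mathrm F}^2$ has increased by $2w^2\theta^2$. The functions $(\bar y\pm w\theta)/\sqrt{1+2w^2\theta^2}$ are monotone on $[0,1]$, starting at $\bar y$ and ending at $y_\pm$. So $(\bar y\pm w\theta)/r$ lie within $O(\delta^3)$ of $[y_-,y_+]$.

The first two entries therefore contribute
$$w\left[f\!\left(\frac{\bar y+w\theta}r\right)-f\!\left(\frac{\bar y-w\theta}r\right)\right]\le-\theta/C$$
to $d_{ih}(F(q))$, with $C$ independent of $\delta$. The other entries of $A_h-A_i$ are $O(\delta^2)$. Their contribution was negative before the change and has moved by $O(\delta^2\theta^2)$. Thus (R3) persists for small $\delta$.

At the sink itself, for $k\ne h$,
$$d_{hk}(F(e_h))=(1-\chi_k\chi_h)\,w\,(f(y_-)-f(y_+))+O(\delta^2)>0 .$$
Finally, the first two entries of $\Phi(A_{\rm acc})$ are $f(y_-)+O(\delta^3)$ and $f(y_+)+O(\delta^3)$, and the order is reversed for $A_{\rm rej}$. This gives (2). ∎

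### A.3 Auxiliary lemma

Fix a realization. At each sink, redefine $v_h=F(e_h)/\lambda$. Let $\nu>0$ be the minimum of $-d_{ik}(F)$ over all the segments in (R3).

An *orbit* is a sequence in $Z$ satisfying
$$z_{t+1}=z_t+\eta_t(F(q_t)+r_t),\qquad q_{t,k}\le10^5e^{-\operatorname{gap}_k(z_t)},\tag{6}$$
where $q_t\in\Delta$, the stepsizes obey Assumption 1, $|r_t|\le\nu/4$ and $\sum_t\eta_t|r_t|\le1$. Lemma 1 gives an orbit with $r_t=0$. The errors $r_t$ are used only for Theorem 3. Step $t$ takes place at *time* $\lambda S_t$.

For an edge $i\to k$, the flow that crosses from $i$ to $k$ is
$$\Theta_\tau(z)=z+\tau_1v_i+(\tau-\tau_1)v_k,\qquad \tau_1=\min\left\{\tau,\frac{d_{ik}(z)_+}{-d_{ik}(v_i)}\right\}.$$
It is Lipschitz in $(\tau,z)$.

A continuous path $\zeta$ is *$\sigma$-regular at scale $T$* if it has duration at most $16T$ and splits into at most $25$ pieces of the following kind. Each piece is labeled by an edge $i\to k$, follows the flow of that edge, and has $\operatorname{gap}_j(\zeta)\ge\sigma T$ for all $j\notin\{i,k\}$.

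**Lemma 2 (Tracking).** *For each $\sigma>0$ there is $C$ with the following property. Let $\zeta$ be $\sigma$-regular at scale $T\ge C(1+D)$, and let an orbit satisfy $|z_{t_0}-\zeta(0)|\le D$. For the duration of $\zeta$,*
$$|z_t-\zeta(\lambda S_t-\lambda S_{t_0})|\le C(1+D),\qquad \operatorname{dist}(z_t-z_{t_0},V_\zeta)\le C,$$
*where $V_\zeta$ is the span of the velocities of the states in the labels. The constant depends only on $\sigma$, $n$, $\lambda$, a lower bound on $\nu$, and bounds on $F$ and its Lipschitz constant.*

*Proof.* Consider a piece labeled $i\to k$, and write $d=d_{ik}$. Let $t_1$ be the first step in this piece. Suppose for now that the orbit keeps all gaps outside $\{i,k\}$ above $\sigma T/2$.

Then $q_t$ is within $O(e^{-\sigma T/2})$ of $[e_i,e_k]$. For large $T$ it follows that
$$d(z_{t+1})\le d(z_t)-\nu\eta_t/2 .$$
Each step changes $d$ by $O(1)$. Comparison with $\int_{\mathbb R}e^{-|x|}dx$ gives $\sum_t\eta_te^{-|d(z_t)|}=O(1)$.

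While $d(z_t)>0$, the bound on $q_t$ gives
$$F(q_t)=\lambda v_i+O\big(e^{-|d(z_t)|}+e^{-\sigma T/2}\big).$$
Afterwards the same estimate holds with $v_k$. Summing, and using $Te^{-\sigma T/2}=O(1)$, we obtain
$$z_t=z_{t_1}+\tau'v_i+(\tau-\tau')v_k+O(1).\tag{7}$$
Here $\tau$ is the time elapsed since $t_1$, and $\tau'$ is the part of it spent in steps with $d>0$.

We compare $\tau'$ with the time $\tau_1$ in $\Theta_\tau(z_{t_1})$. If $d(z_{t_1})\le0$, both vanish. If the orbit has not yet crossed, then $\tau'=\tau$, and applying $d$ to (7) gives $-d(v_i)\tau\le d(z_{t_1})+O(1)$. If it has crossed, then $d=O(1)$ at the crossing step, and (7) at that step gives $-d(v_i)\tau'=d(z_{t_1})+O(1)$. In each case $\tau'=\tau_1+O(1)$, so
$$z_t=\Theta_\tau(z_{t_1})+O(1).$$

Thus each piece multiplies the tracking error by at most a constant and adds a constant. A step that straddles pieces adds $O(1)$. After at most $25$ pieces the error is $O(1+D)$. This is below $\sigma T/2$ when $T/(1+D)$ is large, which justifies the assumption on the gaps by induction on $t$. The second bound follows by summing (7), whose error term does not depend on $D$. ∎

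### A.4 Proof of Proposition 2

**Step 1: the machine.** Korec (1996) constructs a strongly universal register machine with eight registers and 22 instructions. Each instruction either increments a register, or tests a register for zero and decrements it if it is positive. Strong universality means that, given a computable encoding of any partial recursive function and an argument, the machine outputs the function's value when it is defined and runs forever otherwise.

Append a test of the output register, leading to terminal labels $\mathrm{acc}$ and $\mathrm{rej}$. From $\mathsf T$ we can then compute initial register values for which this machine accepts, rejects or runs forever as $\mathsf T$ does. We use only that it has at most $50$ instructions.

Write the registers as $R_1,\dots,R_8$. We regard each instruction $s$ as testing a register $j(s)$ and having two *branches*, $(s,0)$ and $(s,+)$. For an increment the two branches act identically. A branch $o$ adds $\operatorname{inc}_j(o)\in\{-1,0,1\}$ to $R_j$ and passes to a successor $s'$. Set $j(\mathrm{acc})=j(\mathrm{rej})=1$.

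**Step 2: variables and velocities.** Let $w=(u,x,b)$ consist of a clock $u\in\mathbb R^2$, timers $x_0,\dots,x_8$, and a score $b_\omega$ for each instruction, branch and terminal label $\omega$.

A *cell* $i$ specifies sign vectors $\mathbf s_u,\mathbf s_x$ and a *leader* $\omega$. Define
$$(\Lambda w)_i=-\langle\mathbf s_u,u\rangle-\langle\mathbf s_x,x\rangle-b_\omega .$$
The cells minimizing this expression are exactly those whose signs agree weakly with $w$ and whose leader has the largest score.

The signs of $u$ determine four phases. When the leader is a branch $o$ from $s$ to $s'$, put
$$a_j=a_j'=j/10,\quad\mu_j=16\cdot2^{-\operatorname{inc}_j(o)}\quad(1\le j\le8),$$
$$a_0=j(s)/10,\qquad a_0'=j(s')/10,\qquad\mu_0=16 .$$
The clock and the timers move as follows.

| Phase | Signs of $u$ | $\dot u$ | $\dot x_j$ |
|---|---|---|---|
| I | $(+,+)$ | $(-1,2)$ | $-1$ |
| II | $(-,+)$ | $(-2,-1)$ | $1$ if $x_j<0$, and $\mu_j$ if $x_j>0$ |
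| III | $(-,-)$ | $(1,-2)$ | $(16a_j'-\mu_j(1+a_j))/4$ |
| IV | $(+,-)$ | $(2,1)$ | $0$ |

The leader's score has velocity $1$. A *challenger*, when there is one, has velocity $1000$. All other scores are constant. Challengers occur in two situations.

- In phase I with an instruction $s$ as leader, the challenger is $(s,0)$ if $x_0<0<x_{j(s)}$, and it is $(s,+)$ if $x_{j(s)}<0<x_0$.
- In phase IV with a branch as leader, the challenger is its successor.

**Step 3: one round.** Call $w$ a *code of scale $T$* for the configuration $(s,R)$ if
$$u=(T,0),\qquad x_j=T(a_j+\xi_j),\qquad|b_s-T|\le T/10,\qquad|b_\omega|\le3T/4\quad(\omega\ne s),$$
and each $\xi_j$ is within $10\%$ of its nominal value. The nominal values are $0.035$ for $\xi_0$ and $0.05\cdot2^{-R_j}$ for $j\ge1$.

Start from a code, and call the starting time $T$. The four phases end at times $2T,4T,8T,16T$, when $u$ equals $(0,2T)$, $(-4T,0)$, $(0,-8T)$ and $(16T,0)$.

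In phase I, timer $j$ crosses zero at time $T(1+a_j+\xi_j)\in[1.1T,1.86T]$. Timers $1,\dots,8$ cross in order. Timer $0$ crosses immediately before timer $j(s)$ in this order if $R_{j(s)}=0$, and immediately after it otherwise. These two crossings are at least $0.004T$ apart. Between them, the correct branch $o$ is the challenger. Its deficit lies in $[T/4,3T]$ and closes at rate $999$, so it becomes the leader strictly between the two crossings.

In phase II, timer $j$ crosses back at time $T(3-a_j-\xi_j)$ and ends at $\mu_jT(1+a_j+\xi_j)$. In phase III it moves linearly to $T(16a_j'+\mu_j\xi_j)$, staying positive. In phase IV, the successor $s'$ has a deficit in $[5T,9T]$ and becomes the leader before time $8.01T$.

If $s'$ is an instruction, the round ends at a point $w^*$ with
$$u=(16T,0),\quad x_j=16T\Big(a_j'+\frac{\mu_j}{16}\xi_j\Big),\quad|b_{s'}-16T|\le\frac T{10},\quad|b_\omega|\le9T\ \ (\omega\ne s').\tag{8}$$
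This is a code of scale $16T$ for the next configuration. The relative errors of the $\xi_j$ are unchanged, and the conditions on the scores hold with slack at least $T$.

**Step 4: the switching system.** A round visits $24$ cells, in an order that depends only on its branch. Take as states all these cells, together with the phase IV cell whose timers are positive and whose leader is the initial instruction. There are at most $24\cdot100+1$ states, and we regard $\Lambda$ as a linear map into the corresponding space $Z$.

Join consecutive cells of each round by edges. For each instruction $s$, also join the phase IV cell led by $s$ to the first cell of its round. The two cells led by terminal labels are the sinks, with $v_h=-e_h$. At every other state, let $v_i=\Lambda\dot w$.

The edge inequalities hold at a sign change because the variable moves in the same direction on both sides. They hold at a change of leader because the new leader's score gains on the old one's on both sides. They also hold on entering a sink.

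The position of a cell within its round is determined by the cell:

- In phase I it is the number of negative timers, plus one if the leader is a branch.
- In phase II it is $11$ plus the number of positive timers.
- In phase III it is $21$.
- In phase IV it is $22$ if the leader is a branch, and $23$ otherwise.

Position modulo $4$ is therefore a valid coloring.

Now fix a small realization. Map a round into $Z$ by $\Lambda$ and continue it to time $17T$, using the velocity $F(e_h)/\lambda$ after entry into a sink. No further change of state occurs, because the next round's first timer crossing is no earlier than $17.6T$. Including the clock crossing at time $T$, there are at most $25$ events. Cut the path midway between consecutive events. On each piece, only the two states of one edge attain the minimum.

For each branch, the codes of scale $1$ have compact closure. On this closure the event times are continuous and distinct, by Step 3. Compactness and homogeneity give one $\sigma>0$ for which every such path is $\sigma$-regular at its scale.

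**Step 5: simulation by orbits.** Constants in this step do not depend on $\mathsf T$ or on the orbit. Let $\bar R$ be the largest initial register value, and let $T_0=C_02^{\bar R}$ for a large integer $C_0$. Let $w_0$ be the code of scale $T_0$ for the initial configuration with nominal $\xi_j$, leading score $T_0$ and all other scores zero.

Compute positive integers $m_i$ within a factor of two of
$$\exp\Big(\max_k(\Lambda w_0)_k-(\Lambda w_0)_i\Big).$$
The initial margins lie in $[-1,1]$, so $|z_0-\Lambda w_0|\le4$.

Let $V$ be the image of $\Lambda$, and let $C$ be the constant of Lemma 2. We claim that, for each $N$ before the machine halts, there are a step $t_N$ and a code $w_N$ for the $N$th configuration, of scale $T_N\ge15^NT_0$, with
$$\operatorname{dist}(z_{t_N},V)\le4+CN,\qquad|z_{t_N}-\Lambda w_N|\le C'(N+1).\tag{9}$$

Suppose that this holds up to $N$ and that the next configuration is not terminal. Lemma 2 applies to the round from $w_N$ when $C_0$ is large. All velocities in its labels lie in $V$, so the distance from $V$ grows by at most $C$.

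Let $d$ be the function $d_{ik}$ of the last edge, from phase IV to phase I. It satisfies $d(\Lambda w)=-2u_2$. Let $t_{N+1}$ be the step at which the orbit crosses $d=0$ on the last piece. The ideal path crosses at a fixed nonzero speed, so this step exists and
$$|d(z_{t_{N+1}})|=O(1),\qquad|z_{t_{N+1}}-\Lambda w^*|=O(N+1).$$

Put $V_0=\{\Lambda w:u_2=0\}$. Every $z$ satisfies
$$\operatorname{dist}(z,V_0)=O\big(\operatorname{dist}(z,V)+|d(z)|\big).$$
Hence the point of $V_0$ nearest to $z_{t_{N+1}}$ is within $C'(N+2)$ of it. This estimate uses only the first bound in (9), so $C'$ can be fixed in advance. Using a fixed linear right inverse of $\Lambda:\{u_2=0\}\to V_0$, write that point as $\Lambda w_{N+1}$, with $u_2=0$ and $w_{N+1}=w^*+O(N+1)$.

By (8), for large $C_0$ the conditions on the scores hold and $T_{N+1}\ge15T_N$. The correction changes each $\xi_j$ by $O((N+1)/T_N)$. Every register is at most $\bar R+N+1$. The relative error accumulated over all rounds is therefore at most
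$$\sum_{N\ge0}O\!\left(\frac{(N+1)2^{\bar R+N}}{15^NT_0}\right)=O(1/C_0).$$
For large $C_0$ this is below $10\%$. Thus $w_{N+1}$ is a code, which proves the claim.

**Step 6: the outcomes.** Suppose that the machine halts with outcome $h$. In the last round, the ideal path spends time at least $8T_N$ in the sink. By Lemma 2, the orbit reaches a point where every gap other than that of $h$ is at least a fixed positive multiple of $T_N$.

From then on, (6) and (R2) show by induction that $q_t$ stays close to $e_h$ and that these gaps grow linearly in $S_t$, up to a total error of $1$. Hence $\sum_t\eta_t(1-q_{t,h})<\infty$.

Suppose instead that the machine runs forever. Then no sink occurs in a label, so
$$\sum_t\eta_t(q_{t,\rm acc}+q_{t,\rm rej})=\sum_NO\big(T_Ne^{-\sigma T_N/2}\big)<\infty .$$
In both cases, the bound is uniform over all orbits for the given $\mathsf T$.

Finally, in the second case fix an edge $i\to k$ from phase IV to phase I. During round $N$,
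$$\langle A_i-A_k,W_t\rangle=2u_2+\log(m_i/m_k)+O(N+1),$$
where $u$ is the ideal clock. The quantity $2u_2$ takes the values $4T_N$ and $-16T_N$ in that round. Since the scales grow geometrically, $\|W_t\|_{\mathrm F}=O(1+S_t)=O(T_N)$. Thus $\langle A_i-A_k,W_t\rangle/\|W_t\|_{\mathrm F}$ has a positive upper limit and a negative lower limit, and the direction does not converge. ∎

## B Proof of Section 4

### B.1 Proof of Theorem 2

We show that, under Assumption 2, every switching system has a diagonal realization for all sufficiently large $K$. The theorem then follows from Proposition 2, with algebraic entries obtained as in the proof of Theorem 1. The test point is $X=A_{\rm rej}-A_{\rm acc}$, since (R2) gives $\langle X,\Phi(A_{\rm acc})\rangle>0>\langle X,\Phi(A_{\rm rej})\rangle$.

**Step 1: the scaling limit of the iteration.** Write $a=a_0$. By the Koenigs–Poincaré theorem (Milnor, 2006, §8), there is an entire function $\varphi$ with
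$$\varphi(0)=0,\qquad\varphi'(0)=1,\qquad\varphi(ax)=p(\varphi(x)).$$
Using the local inverse at zero,
$$p^{\circ K}(a^{-K}x)=\varphi\big(a^K\varphi^{-1}(a^{-K}x)\big)\longrightarrow\varphi(x)\tag{10}$$
locally uniformly. In particular, $\varphi$ is odd and real on the real line.

Write $-\mathrm i\varphi(\mathrm ix)=\sum_lc_lx^l$. This series satisfies the same functional equation with $\sum_ja_js^{2j+1}$ in place of $p$. Starting from $c_1=1$, induction gives $(a^l-a)c_l\ge a_1c_{l-2}>0$ for odd $l\ge3$. So every odd Taylor coefficient of $\varphi$ is nonzero.

**Step 2: the available fields.** Assign to the four colors the intervals
$$I_0=[1,2],\qquad I_1=[4,5],\qquad I_2=[10,11],\qquad I_3=[7,8].$$
Choose distinct numbers $r_i$, each in the interval of its state's color, and let $\rho(q)=\langle r,q\rangle$. For $\xi\in\mathbb R^n$, define
$$F_\xi(q)=\varphi\big(\langle\xi,q\rangle/\rho(q)\big)\,\xi .$$
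Let $\mathcal C$ be the closed convex cone that these fields generate in $C(\Delta,Z)$. Then $\mathcal V=\mathcal C\cap(-\mathcal C)$ is a closed linear subspace. We claim that, for every continuous $g$ and every $u\in\mathbb R^n$,
$$g(\rho)\,u\in\mathcal V,\qquad g(\rho)\langle u,q\rangle\,r\in\mathcal V.\tag{11}$$

As $\delta\downarrow0$, the fields $\delta^{-1}F_{\alpha\mathbf 1+\delta u}$ converge in $C(\Delta,Z)$ to $\varphi(\alpha/\rho)u$. Both signs of $u$ are allowed, so the limit lies in $\mathcal V$. Differentiating in $\alpha$ at zero gives $\rho^{-l}u\in\mathcal V$ for all odd $l\ge1$. The Weierstrass theorem in the variable $\rho^{-2}$ proves the first claim.

Next let $\xi=\alpha\mathbf 1+br$ with $b\neq0$. In $Z$ we have $F_\xi=b\varphi(\alpha/\rho+b)r$, which lies in $\mathcal V$. Therefore $\delta^{-1}(F_{\xi+\delta u}-F_\xi)\in\mathcal C$. Its limit is
$$\varphi(\alpha/\rho+b)\,u+b\,\varphi'(\alpha/\rho+b)\,\rho^{-1}\langle u,q\rangle\,r .$$
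This is linear in $u$, so it lies in $\mathcal V$. Subtract the first term, divide by $b$, and let $b\to0$. Differentiating in $\alpha$ and applying the Weierstrass theorem as before proves the second claim.

**Step 3: orienting the edges.** Let $Q_l(q)$ be the total weight of the states of color $l$, and let $D_l=\operatorname{dist}(\rho,I_l)$. Define
$$\psi=(1-D_3)_+-(1-D_1)_+,\qquad h=\psi\,(Q_0+Q_2)+7(D_3Q_3-D_1Q_1).$$
The function $h$ vanishes at every vertex.

Along edges with colors $0\to1$ or $1\to2$, the value $\rho$ increases and $h=\psi(1-Q_1)-7D_1Q_1$. We check that $h<0$ in the interior of such an edge. If $\psi\le0$, both terms are nonpositive, and they cannot both vanish because $D_1=0$ forces $\psi=-1$. If $\psi>0$, then $\rho\in(6,9)$ and the edge has colors $1\to2$. In that case $D_1>1$ and $Q_1>1/7$, so again $h<0$.

The reflection $\rho\mapsto12-\rho$, combined with shifting colors by two, changes the sign of $h$. Hence $h>0$ in the interior of the remaining edges, along which $\rho$ decreases. Thus $(r_k-r_i)h<0$ in the interior of every edge $i\to k$.

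Choose a continuous $H:[1,11]\to Z$ with $H(r_i)=v_i$. By (11),
$$F^*=H(\rho)+\Gamma h\,r\in\mathcal V,\qquad F^*(e_i)=v_i .$$
On each edge, $d_{ik}(H(\rho))$ is negative near both endpoints. So $F^*$ satisfies (R3) for a large constant $\Gamma$.

**Step 4: a finite family.** Varying $H$ slightly preserves (R3) and produces all vertex values in a neighborhood of $v=(v_i)\in Z^n$. Choose a full-dimensional simplex in this neighborhood with $v$ in its interior. Approximate the field belonging to each of its corners by a finite nonnegative combination of the $F_\xi$. For close enough approximations, (R3) persists, and the new vertex values still span a simplex with $v$ in its interior.

Add to each combination a large multiple of $F_{\alpha\mathbf 1}$, with $\alpha>0$ small. This makes all entries positive in $\mathbb R^n$ and changes nothing in $Z$.

Taking convex combinations, we obtain finitely many vectors $\xi_j$ and a simplex $\Sigma$ of nonnegative weight vectors $w$. Every field $F^w=\sum_jw_jF_{\xi_j}$ is positive and satisfies (R3). The map $w\mapsto(F^w(e_i))_i$ is an affine bijection from $\Sigma$ onto a simplex with $v$ in its interior.

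**Step 5: the features.** Give $A_i$ one diagonal entry $r_i$. For each $j$ and each integer $0\le l\le a^{3K/2}\max_\Sigma w_j$, give it a further diagonal entry
$$a^{-K}\min\{1,(w_ja^{3K/2}-l)_+\}\,(\xi_j)_i .$$
These matrices depend continuously on $w$ and satisfy
$$\|A(q)\|_{\mathrm F}^2=\rho(q)^2+O(a^{-K/2}).$$

The first entry contributes $O(1)$ to $F$, because the iterates of $p$ are bounded. For each $j$ there are $w_ja^{3K/2}+O(1)$ entries equal to $a^{-K}(\xi_j)_i$, and at most one other nonzero entry. By (10), each of the former contributes $a^{-K}(F_{\xi_j}+o(1))$. Hence
$$a^{-K/2}F(q)\longrightarrow F^w(q)\qquad\text{uniformly on }\Delta\times\Sigma .$$

For large $K$, conditions (R1) and (R3) hold for every $w\in\Sigma$. The vertex values of $a^{-K/2}F$ are a uniformly small continuous perturbation of the affine bijection in Step 4. By Brouwer's theorem they equal $v$ for some $w$. This gives (R2) with $\lambda=a^{K/2}$. ∎

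### B.2 Proof of Theorem 3

As long as all margins have been at least $-1$, the estimate (3) holds for every $\varepsilon$. Since $A(q)$ is bounded away from zero on $\Delta$, it gives $\|N_t\|_{\mathrm F}\ge\mathcal L(W_t)/C$. The map $\mathcal P_K$ is Lipschitz on the unit ball, so
$$W_{t+1}=W_t+\eta_t\big(\Phi(A(q_t))+E_t\big),\qquad\|E_t\|_{\mathrm F}\le C\varepsilon/\mathcal L(W_t).$$
The constants do not depend on the multiplicities.

For $t<t_\varepsilon$ we have $\|E_t\|_{\mathrm F}\le C/C_*$. If $C_*$ is large, (R1) and induction show that every margin grows by at least $\eta_t/C$ at each such step. So $t_\varepsilon$ is finite, and for $t<t_\varepsilon$,
$$\mathcal L(W_t)\ge\tfrac14e^{(S_{t_\varepsilon-1}-S_t)/C}\,C_*\varepsilon .$$
It follows that $\sum_{t<t_\varepsilon}\eta_t\|E_t\|_{\mathrm F}=O(1/C_*)$.

For large $C_*$, the run up to $t_\varepsilon$ is therefore the beginning of an orbit in the sense of (6). It can be continued with $r_t=0$ and $q_{t,k}$ proportional to $e^{-z_{t,k}}$. The uniform bounds in Step 6 of Appendix A.4 then give
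$$W_{t_\varepsilon}=S_{t_\varepsilon}\Phi(A_h)+O(1)$$
if $\mathsf T$ halts with outcome $h$. If it runs forever, they give $W_{t_\varepsilon,11}-W_{t_\varepsilon,22}=O(1)$, while both entries are at least $S_{t_\varepsilon}/C-O(1)$. These bounds are uniform in $\varepsilon$. Finally, the margins have bounded speed, so $S_{t_\varepsilon}\to\infty$ as $\varepsilon\downarrow0$. ∎

### B.3 Proof of Theorem 4

Keep only the clock of Appendix A.4. Its four phases, numbered $1,\dots,4$, form a switching system with $(\Lambda u)_i=-\langle\mathbf s_u,u\rangle$. Proposition 1 or Appendix B.1 gives a realization. Rescale it so that the inequalities defining smallness are strict.

The space $Z$ has dimension three. Write points of the plane $\Pi=\{z_1=z_4\}$ as $\Lambda(T,0)+yz^\circ$, where $z^\circ\in\Pi$ is a fixed vector outside the image of $\Lambda$. For small $\sigma_0>0$, every ideal path starting in the cone $|y|\le\sigma_0T$ passes through the four states and returns to $\Pi$. Continued to duration $16T$, these paths are $\sigma$-regular for a common $\sigma$.

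The return map is a composition of linear projections along the velocities. These velocities lie in the image of $\Lambda$, so the map has the form
$$(T,y)\longmapsto(16T+by,\ y)$$
for a constant $b$. Shrink $\sigma_0$ so that $|b|\sigma_0\le1$.

Now perturb the features by arbitrary, sufficiently small matrices. Smallness, (R1) and (R3) persist. The perturbed features realize the switching system whose velocities are their own values $F(e_i)/\lambda$. Its paths from the cone are regular with uniform constants, and its return map sends the cone to points with
$$14T\le T'\le18T,\qquad|y'|\le2\sigma_0T .$$

At a step that crosses $\Pi$, an orbit is within a fixed distance $D\ge1$ of $\Pi$. Suppose that an orbit is within $D$ of a point of the cone with $T$ large. By Lemma 2, one lap later it is within $D$ of a point of $\Pi$ with $T'\ge13T$ and $|y'|\le3\sigma_0T$. This point is again in the cone, so the orbit makes infinitely many laps of geometrically increasing scale.

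On the unperturbed clock path, $z_4-z_1=2u_2$ takes the values $4T$ and $-16T$. If $\sigma_0$ and the perturbation are small enough, $\langle A_4-A_1,W_t\rangle$ therefore exceeds $T$ and falls below $-T$ in each lap of scale $T$. During that lap $\|W_t\|_{\mathrm F}=O(T)$. This proves the two inequalities.

It remains to start the orbit. For the unperturbed features and large $T$, take
$$W_0=\frac{T}{15\lambda}\big(\Phi(A_1)+2\Phi(A_2)+4\Phi(A_3)+8\Phi(A_4)\big).$$
The same combination of the four clock velocities is $(15,0)$, so $z_0=\Lambda(T,0)$. All initial margins are positive by (R1). Every nearby tuple $(A_1,\dots,A_4,W_0)$ has positive margins and $|z_0-\Lambda(T,0)|\le D$. Lemma 1 and the preceding argument apply to each of them. ∎
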